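# Sparse Huber Additive Models for Non-Deterministic Time Series: Polynomial-Time Estimation without Mixing, Stationarity or Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for sparse time series regression typically rest on stationarity, mixing and restricted eigenvalue conditions. We show that one property can replace all three: the features of each new observation keep conditional variance at least $\kappa$ given what came before. Apart from having bounded features, the $p$ input series may evolve arbitrarily. Suppose the response has bounded additive components at $r$ of $L$ candidate lags, with at most $w$ at each lag, and its errors are conditionally centered for the Huber loss. No error moments are needed. We estimate every component from one trajectory, in time polynomial in $p$, $L$ and the length $T$, with an exponent that does not depend on the sparsity. For fixed feature dimension and accuracy, $T=(2w/\kappa)^{O(r)}\log(pL)$ suffices, and every estimator needs a factor $(w/2\kappa)^{\Omega(r)}$. For fixed sparsity, $\beta$-smooth components with $\beta>1/2$, and conditional densities bounded above and below, the squared error has the i.i.d. minimax order $T^{-2\beta/(2\beta+1)}+\log(pL)/T$. The design condition that the estimator uses can be checked on the sample in polynomial time. Finally, no $\ell_1$ penalty with weights chosen from the inputs has this guarantee.

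## 1 INTRODUCTION

Sparse additive models are attractive for time series because each fitted component shows how one series acts on another at one lag. With independent data, components of smoothness $\beta$ can be learned at the squared rate $T^{-2\beta/(2\beta+1)}$, and selecting them costs only a logarithm of the dimension (Stone, 1985; Raskutti et al., 2012). For dependent data, the known rates require a stationary process and deteriorate as mixing slows (Zhou & Raskutti, 2019).

Wang et al. (2022) asked for robust function approximation and Granger causal discovery without these restrictions. For their sparse Huber additive model (SpHAM) they state the rate $T^{-1/2}$ under stationarity, and they attribute its slowness to the absence of mixing. Their non-stationary bound contains a discrepancy between past and future distributions.

Some condition on the inputs is unavoidable, including in the stationary result of Wang et al. If $X^t=X^1$ for all $t$, the process is stationary, yet the data reveal the regression function at only one point. The trouble with this example is that the past determines the future. It is natural to ask whether excluding such determinism is enough.

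The main obstacle is computational. A series that drives many others is almost reproduced by their average one step later. The lagged design can therefore violate restricted eigenvalue conditions even when every series receives independent noise. Searching over all supports of size $s$ avoids the problem, but takes time $(pL)^s$. Our contributions are as follows.

- *Algorithm and a checkable guarantee.* Section 3.1 gives an estimator that locates the most recent relevant variables by bisection, freezes their components, and continues into the past. Theorem 1 bounds its error for arbitrary inputs with bounded features, whenever a quantity computed from the sample is small.
- *Non-determinism suffices.* Theorem 2 shows that a lower bound on conditional variances makes this quantity small. For fixed sparsity, $\beta>1/2$ and two-sided bounds on conditional densities, Corollary 1 gives the i.i.d. minimax rate with no discrepancy term. It also recovers Granger parents of fixed strength from $O(\log pL)$ responses.
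- *Limits.* Our bounds grow exponentially with the number of active lags. Theorem 3 shows that every estimator pays such a factor. Theorem 4 shows that weighted $\ell_1$ penalties, including SpHAM with linear kernels, can fail with only two active variables.

**Related works**: High-dimensional autoregressions have been analyzed under stability or mixing by Basu & Michailidis (2015), Wong et al. (2020) and Zhou & Raskutti (2019). Using martingale innovations to bound a design matrix from below goes back to Lai & Wei (1982). It is central to Simchowitz et al. (2018) for low-dimensional linear systems and to Hall et al. (2019) for first-order generalized linear autoregressions. Theorem 2(a) follows this line. With many lags the argument controls only the newest block of a coefficient vector, and our main contribution is to show that this weak control suffices.

Without design conditions, fast rates for sparse regression face computational barriers (Zhang et al., 2014). Efficient methods beyond restricted eigenvalues are known for Gaussian designs with low treewidth or a good diagonal rescaling (Kelner et al., 2021; 2024), and for random supports (Chandrasekaran et al., 2025). Daskalakis et al. (2025) treat independent samples from a Gaussian network in which every variable has a sparse equation. We allow any support and assume no model for the inputs. To our knowledge, the resulting guarantee is new even for linear components and Gaussian errors.

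We borrow shrinking $\ell_1$ balls from Agarwal et al. (2012), hard thresholding from Blumensath & Davies (2009), and the removal of terminal variables from Ghoshal & Honorio (2018). Lag-dependent penalties appear in Shojaie & Michailidis (2010). Table 1 compares the closest results.

Table 1: Settings of related guarantees

| | Zhou & Raskutti | SpHAM | Kelner et al. (2024) | This paper |
|---|---|---|---|---|
| Components | Additive | Additive | Linear | Additive |
| Inputs | Stationary, mixing | Stationary, or small discrepancy | I.i.d., rescalable | Non-deterministic |
| Errors | Light-tailed | Bounded response | Gaussian | No moments |
| Error measure | In-sample fit | $L_2$ error of the sum | Prediction | Every component |

Section 2 fixes the model, Section 3 presents the estimator and its guarantees, and Section 4 gives the negative results. All proofs are in Appendices A–E.

## 2 PRELIMINARY

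Let the inputs $U^t=(U_1^t,\dots,U_p^t)$, the response $Y^t$ and the errors $\varepsilon^t$ be adapted to a filtration $(\mathcal F_t)$. The response may be one of the inputs, so autoregression and feedback are allowed. We observe $U^{1-L},\dots,U^{T-1}$ and $Y^1,\dots,Y^T$. For $v=(j,l)$ with $j\le p$ and $1\le l\le L$, put $X_v^t=U_j^{t-l}$. The model is

$$Y^t=f_0^*+\sum_{v\in S}f_v^*(X_v^t)+\varepsilon^t. \tag{1}$$

Each component is expanded in features $\Phi_v^t\in\mathbb R^m$, which are known functions of $(t,X_v^t)$. The index $v=0$ carries at most $m$ deterministic features with $T^{-1}\sum_t\Phi_0^t\Phi_0^{t\top}=I$, such as the constant $1$. There are $N=pL+1$ indices. **Throughout, we assume $\|\Phi_v^t\|_2^2\le K$.** Stacking the features gives

$$Y^t=\langle\theta^*,\Phi^t\rangle+a^t+\varepsilon^t, \tag{2}$$

where $a^t$ is the approximation error. Write $\|a\|_T^2=T^{-1}\sum_t(a^t)^2$ and

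$$\|\theta\|_{2,1}=\sum_v\|\theta_v\|_2,\qquad \|\theta\|_T^2=\frac1T\sum_{t=1}^T\langle\theta,\Phi^t\rangle^2,\qquad \|\theta\|_{\max}=\max_{t\le T}|\langle\theta,\Phi^t\rangle|.$$

A block $\theta_v$ is identified with the vector that vanishes outside it. The Gram matrix has blocks $\hat\Sigma_{uv}=T^{-1}\sum_t\Phi_u^t\Phi_v^{t\top}$. Matrix norms are operator norms, and $C,c$ are absolute constants unless stated otherwise.

The Huber loss $\ell_\sigma(x)$ equals $x^2$ for $|x|\le\sigma$ and $2\sigma|x|-\sigma^2$ otherwise. Its derivative is $2\psi$, where $\psi$ clips its argument to $[-\sigma,\sigma]$. The empirical risk is

$$\mathcal E(\theta)=\frac1T\sum_{t=1}^T\ell_\sigma\big(Y^t-\langle\theta,\Phi^t\rangle\big).$$

**Definition 1.** *A layering is an ordered partition of the indices into layers $0,1,\dots,M$, where layer $0$ is $\{0\}$. We write $\theta_{[b]}$, $\theta_{<b}$ and $\theta_{\ge b}$ for the restrictions of $\theta$ to the indicated layers.*

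Time supplies two layerings, both running from oldest to newest. Each comes with the information $\mathcal G_{b,t}$ available just before layer $b$ of row $t$ is generated.

- *By lag.* A layer contains all variables with the same lag $l$, and $\mathcal G_{b,t}=\mathcal F_{t-l-1}$.
- *By variable.* A layer is a single $(j,l)$, with ties in time broken by $j$. Here $\mathcal G_{b,t}$ is generated by $\mathcal F_{t-l-1}$ and $U_1^{t-l},\dots,U_{j-1}^{t-l}$.

## 3 METHOD

### 3.1 HUBER ADDITIVE MODELS BY PEELING

Suppose we fit the response using only layers $0,\dots,b$. The fit can be good if these layers contain every important variable. It must be poor if an important variable is newer, because the past cannot imitate that variable's fresh randomness. The smallest $b$ with a good fit thus marks the newest relevant layer.

The coefficients in layer $b$ are then reliable, even if all older coefficients are wrong. We keep that layer, discard the rest of the fit, and repeat.

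Fix a layering, integers $r,w\ge1$ and $\kappa\in(0,1]$. Set

$$s=rw,\qquad \Gamma=64\sqrt{w/\kappa},\qquad A=\Gamma^{2r+2}=(2^{12}w/\kappa)^{r+1},\qquad \eta=\frac1{2A}.$$

**Algorithm 1.** Start with $\bar\theta=0$ and $R=\sigma/\sqrt\kappa$. Run the following stage $\lceil\log_2T\rceil$ times and output $\hat\theta=\bar\theta$.

**Step A: baseline.** Put $\tau_j=\Gamma^{2j-2}\eta R$. Compute a number $\mathcal E_0$ that lies below $\min\{\mathcal E(\theta):\|\theta-\bar\theta\|_{2,1}\le R\}$ by at most $\tau_1^2$.

**Step B: peeling.** Set $z=0$ and $k=M+1$. For rounds $j=1,\dots,r+1$, as long as $k>0$, consider the convex function

$$F_j(u)=\max\left\{\frac{\mathcal E(z+u)-\mathcal E_0}{8\tau_j^2},\ \frac{\|z+u-\bar\theta\|_{2,1}}{2R},\ \frac{8\|z+u\|_{\max}}{\sigma},\ \max_{v\ne0}\frac{32s\|u_v\|_{\max}}{\sigma}\right\}.$$

A *query* at $b$ minimizes $F_j$, to additive accuracy $1$, over $u$ supported on layers $0,\dots,b$. It is *accepted* if the returned $u$ has $F_j(u)\le2$.

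1. Query $k-1$. If it is rejected, go to the next round.
2. Otherwise use bisection to find an accepted $b<k$ such that $b=0$ or $b-1$ is rejected. Let $u$ be the vector returned at $b$.
3. Add to $z$ the $w$ blocks of $u_{[b]}$ with largest Euclidean norm (all of them if there are fewer), and set $k=b$.

**Step C: update.** If $\|z-\bar\theta\|_{2,1}\le2R$, replace $\bar\theta$ by $z$. In either case, halve $R$.

**Remark 1.** The algorithm solves $O(r\log(M+2)\log T)$ second-order cone programs of size polynomial in $N$, $m$ and $T$. Under (3) below, all required accuracies are inverse polynomial in $T$ once the response is scaled by $\sigma$. The running time is therefore polynomial, with an absolute exponent.

### 3.2 THEORY ANALYSIS

#### 3.2.1 FUNCTION APPROXIMATION ANALYSIS FOR AN ARBITRARY TIME SERIES

**Assumption 1.** *For every $t$, $\mathbb E[\psi(\varepsilon^t)\mid\mathcal F_{t-1}]=0$ and $\mathbb P(|\varepsilon^t|\le\sigma/4\mid\mathcal F_{t-1})\ge1/2$.*

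This allows conditionally symmetric errors with a changing but bounded scale, including Cauchy errors.

It also allows innovations that are independent of the past and have *any* common law. Choose $\sigma$ with $\mathbb P(|\varepsilon^t|>\sigma/200)\le1/200$. The continuous function $x\mapsto\mathbb E\psi(\varepsilon^t-x)$ then changes sign on $[-\sigma/64,\sigma/64]$. Moving a root into the intercept gives Assumption 1 and leaves the other components unchanged.

**Assumption 2.** *Apart from layer $0$, the vector $\theta^*$ has nonzero blocks in at most $r$ layers, with at most $w$ in each. Moreover, $\|\theta_0^*\|_{\max}\le\sigma/32$, $\|\theta_v^*\|_{\max}\le\sigma/(32s)$ for $v\ne0$, and $|a^t|\le\sigma/4$.*

The second sentence asks that the Huber scale dominate the size of the signal. The next quantity plays the role that the discrepancy plays in Wang et al. (2022), but it depends only on the sample.

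**Definition 2.** *For index sets $D\subseteq V$, let $P_D$ be the projection onto the blocks in $D$, and put*

$$d_\kappa(D,V)=\min_{\Sigma\succeq\kappa P_D}\ \max_{u,v\in V}\|\Sigma_{uv}-\hat\Sigma_{uv}\|,$$

*where $\Sigma$ ranges over symmetric matrices with blocks indexed by $V$. The defect of a layering is*

$$\Delta_\kappa=\max_b\ d_\kappa(\text{layer }b,\ \text{layers }0,\dots,b).$$

Each $d_\kappa$ is the value of a semidefinite program.

**Theorem 1.** *Let Assumption 1 hold, let $0<\delta<1$, and suppose*

$$T\ge CA^4K\log(Nm/\delta). \tag{3}$$

*There is an event of probability at least $1-\delta$, determined by the features and errors alone, on which the following holds. Suppose $\max_v\|\hat\Sigma_{vv}\|\le2$. For every layering with $\Delta_\kappa\le\eta^2$, and every $(\theta^*,a)$ satisfying (2) and Assumption 2, Algorithm 1 returns $\hat\theta$ with*

$$\|\hat\theta-\theta^*\|_{2,1}\le CA^2\left(\sigma\sqrt{\frac{m+\log(N/\delta)}{T}}+\|a\|_T\right). \tag{4}$$

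Beyond bounded features, Theorem 1 assumes nothing about the law of the inputs. Its two design conditions are observable, and the layering may be chosen after seeing the data.

#### 3.2.2 FUNCTION APPROXIMATION ANALYSIS FOR NON-DETERMINISTIC TIME SERIES

**Assumption 3.** *For the layering by lag, or the layering by variable, almost surely every layer $b\ge1$ and every $v$ in it satisfy*

$$\frac1T\sum_{t=1}^T\mathrm{Cov}\big(\Phi_{[b]}^t\mid\mathcal G_{b,t}\big)\succeq\kappa I,\qquad \frac1T\sum_{t=1}^T\mathbb E\big[\Phi_v^t\Phi_v^{t\top}\mid\mathcal G_{b,t}\big]\preceq I.$$

For example, take scaled linear features of a bounded series $U^t=\mu^t+\xi^t$. Suppose $\xi^t$ is independent of $\mathcal F_{t-1}$, with covariance bounded below. Then $\mu^t$ can be *any* $\mathcal F_{t-1}$-measurable vector. It may have long memory, structural breaks or dense feedback, and an adversary may choose it.

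**Theorem 2.** *(a) Let Assumption 3 hold, and suppose $\epsilon_T:=\sqrt{6K\log(2mN^3/\delta)/T}\le1$. With probability at least $1-\delta$,*

$$\max_v\|\hat\Sigma_{vv}\|\le2\qquad\text{and}\qquad\Delta_\kappa\le\epsilon_T.$$

*(b) For any sample, $N^2$ semidefinite programs solved to accuracy $\epsilon$ suffice to find a layering into single variables whose defect is within $\epsilon$ of the smallest among such layerings.*

*Consequently, under Assumptions 1–3 and (3), the bound (4) holds with probability at least $1-2\delta$. For the layering by variable, the order of the series need not be known.*

**Remark 2.** The number of candidate lags enters (3) and (4) only through $\log N$. With the layering by lag, the bounds are polynomial in the sparsity when the number of active lags is bounded. With the layering by variable, we take $w=1$ and $r=s$, and the cost is $(2/\kappa)^{O(s)}$.

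**Remark 3.** Components may also drift. Suppose features $\phi(X_v^t)$ satisfy both inequalities of Assumption 3 at each single $t$. Let $e^t$ be deterministic vectors with $T^{-1}\sum_te^te^{t\top}=I$. Then $e^t\otimes\phi(X_v^t)$ satisfies Assumption 3 with the same $\kappa$, so (4) covers components of the form $f_v^*(t/T,x)$.

#### 3.2.3 NONPARAMETRIC RATE AND GRANGER CAUSAL DISCOVERY

**Corollary 1.** *Consider model (1) with $|S|\le s$ and Assumption 1. Suppose that:*

- *in some fixed order of the series, possibly unknown, each $U_j^t\in[0,1]$ has a conditional density between $\alpha$ and $1/\alpha$ given $\mathcal F_{t-1}$ and $U_1^t,\dots,U_{j-1}^t$;*
- *each $f_v^*$ has integral zero and $\beta$-Hölder norm at most $B$, where $\beta>1/2$;*
- *$\sigma\ge CsB$ and $|f_0^*|\le\sigma/32$.*

*Here and below in this corollary, $C$ depends only on $\beta$. Put $\Lambda=\log(2pL/\delta)$ with $\delta\le1/2$, and let $T\ge(2/\alpha)^{Cs}\Lambda$. A polynomial-time estimator satisfies, with probability at least $1-\delta$,*

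$$\Big(|\hat f_0-f_0^*|+\sum_{v\ne0}\|\hat f_v-f_v^*\|_{L_2[0,1]}\Big)^2\le(2/\alpha)^{Cs}\sigma^2\left(T^{-\frac{2\beta}{2\beta+1}}+\frac\Lambda T\right)=:\mathcal R_T^2, \tag{5}$$

*where $f_v^*=0$ for $v\notin S$. On the same event:*

1. *$\|\hat f-f^*\|^2_{L_2(\rho_{\mathcal X}^{T+1})}\le\mathcal R_T^2/\alpha$, where $\rho_{\mathcal X}^{T+1}$ is the law of $X^{T+1}$.*
2. *If $\min_{v\in S}\|f_v^*\|_{L_2}>2\mathcal R_T$, then $S=\{v\ne0:\|\hat f_v\|_{L_2}>\mathcal R_T\}$.*

**Remark 4.** Item 1 bounds the quantity studied by Wang et al. (2022). It has no discrepancy term, and for fixed $p$ and $L$ it is faster than $T^{-1/2}$. For fixed $s,\alpha,B,\sigma,\delta$, the order in (5) is minimax optimal, since the standard Fano bound already gives it for i.i.d. uniform inputs and Gaussian errors (Raskutti et al., 2012). In this setting, dropping mixing and stationarity does not change the rate.

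Real-valued series enter through a transformation. For instance, Example A of Wang et al. is covered by $U^t=Y^t/4 \bmod 1$, with Gaussian or Student innovations.

## 4 HARD EXAMPLES

Both examples below are stationary and $1$-dependent, so their difficulty has nothing to do with slow mixing. They use linear features, with $m=1$ and $a^t=0$.

*Example A* is a chain of moving averages in which a large combination of lagged variables almost cancels.

**Theorem 3.** *Let $\kappa\le1/2$, $s=rw$, $p\ge2s$ and $L\ge2r$. Put*

$$D=\max\left\{\Big(\frac w{2\kappa}\Big)^{r-1}\log\lfloor p/s\rfloor,\ \Big(\frac w{2\kappa}\Big)^{2r-1}\right\}.$$

*For every estimator, there is a model with standard Gaussian errors satisfying Assumptions 1–3 for the layering by lag, with $K=10$ and $\sigma=128s$, in which*

$$\mathbb P\left(\|\hat\theta-\theta^*\|_{2,1}\ge\tfrac12\min\Big\{1,\sqrt{D/(8T)}\Big\}\right)\ge\tfrac13.$$

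*When $w=1$, the assumptions also hold for the layering by variable.*

In this class, error below $1/2$ with probability above $2/3$ requires $T>D/8$. Algorithm 1 achieves it with $T=Cs^2A^4\log(pL)$. For $\kappa\le1/4$ and $r\ge2$, the factor multiplying the logarithm is $(w/\kappa)^{\Theta(r)}$ in both bounds.

*Example B* is a hierarchy of hubs. One might hope to handle hubs by penalizing recent variables more heavily. The next result rules this out.

**Theorem 4.** *For large $T$ there is a linear first-order autoregressive input process with $\log p=O(\log^2T)$ and $L=O(\log T)$, satisfying Assumption 3 with $\kappa=1/27$ and $K=1$, for which the following holds with probability at least $1-e^{-cT}$.*

*For all positive weights $(\omega_v)$, possibly depending on the inputs, there is a $\theta^*$ with at most two nonzero entries, equal to $\pm1$ and at the same lag, such that every minimizer of*

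$$Q\big(\langle\theta,\Phi^1\rangle,\dots,\langle\theta,\Phi^T\rangle\big)+\sum_{v\ne0}\omega_v|\theta_v| \tag{6}$$

*has $\max_v|\hat\theta_v-\theta_v^*|\ge1$. Here $Q$ is any real-valued function, and it may depend on the responses.*

SpHAM with linear kernels has the form (6), for any Huber scale and any weighting of the time points. On the same inputs, with independent standard Gaussian errors, Algorithm 1 has error $O_P(\log T/\sqrt T)$ simultaneously for all these $\theta^*$. Theorem 4 does not cover penalty weights that depend on the responses.

## 5 CONCLUSION

For bounded features and components, a lower bound on conditional variances is enough to learn a sparse additive model from one trajectory in polynomial time. The price is a factor exponential in the number of active lags, which no estimator can avoid.

Our exponents do not coincide: the lower bound reaches $2r-1$, while the upper bound has $4r+O(1)$. The algorithm also takes $r,w,\kappa,\sigma$ as inputs. Its constants were chosen for the proofs, and we make no claim about its empirical performance.

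## A PROOF SKETCH

Lemmas 1–2 show that the excess Huber risk behaves like the squared empirical distance to $\theta^*$. A small defect shows that this distance controls the newest layer of a vector. The rest of the argument is deterministic.

Lemma 3 says that a round passes an active layer whenever the error frozen so far is below the current threshold. Lemma 4 bounds how much a round can amplify that error. A round may freeze an irrelevant layer or skip several weak ones, so the error can exceed the next threshold. Lemma 5 shows that this happens only when the algorithm is ahead of schedule. Hence $r+1$ rounds halve the radius.

## B PROOF OF THEOREM 1

### B.1 SAMPLE ERROR

We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). Let $Z_t$ be $d_1\times d_2$ martingale differences with $\|Z_t\|\le\rho$. Let $W$ be the larger of $\|\sum_t\mathbb E_{t-1}Z_tZ_t^\top\|$ and $\|\sum_t\mathbb E_{t-1}Z_t^\top Z_t\|$. Then

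$$\mathbb P\Big(\Big\|\sum_tZ_t\Big\|\ge x,\ W\le W_0\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{W_0+\rho x/3}\Big).$$

**Lemma 1.** *In any filtration, let $x_t,y_t$ be adapted vectors of dimension at most $m$ and squared norm at most $K$. Let $\chi_t\in[0,1]$ be adapted, and let $0<\epsilon\le1$. Outside an event of probability at most $2me^{-\epsilon^2T/(6K)}$, the bounds*

$$\Big\|\sum_t\mathbb E_{t-1}x_tx_t^\top\Big\|\le2T,\qquad\Big\|\sum_t\mathbb E_{t-1}y_ty_t^\top\Big\|\le2T \tag{7}$$

*imply*

$$\Big\|\sum_t\big(\chi_tx_ty_t^\top-\mathbb E_{t-1}[\chi_tx_ty_t^\top]\big)\Big\|\le\epsilon T.$$

*Proof.* The centered summands satisfy $\|Z_t\|\le2K$ and $\mathbb E_{t-1}Z_tZ_t^\top\preceq K\,\mathbb E_{t-1}x_tx_t^\top$. The same bound holds for $Z_t^\top Z_t$ with $y_t$. Apply Freedman's inequality with $W_0=2KT$ and $x=\epsilon T$. ∎

Let $\lambda=C\big(\sigma\sqrt{(m+\log(N/\delta))/T}+\|a\|_T\big)$ with $C\ge1$ sufficiently large.

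**Lemma 2.** *Under Assumption 1 and (3), there is an event of probability at least $1-\delta$, determined by the features and errors, with the following property. If $\max_v\|\hat\Sigma_{vv}\|\le2$ and $\max_t|a^t|\le\sigma/4$, then every $g$ satisfies*

$$\|g\|_T\le2\|g\|_{2,1}, \tag{8}$$

$$-\lambda\|g\|_{2,1}\le\mathcal E(\theta^*+g)-\mathcal E(\theta^*)\le\|g\|_T^2+\lambda\|g\|_{2,1}. \tag{9}$$

*If in addition $\|g\|_{\max}\le\sigma/2$, then*

$$\mathcal E(\theta^*+g)-\mathcal E(\theta^*)\ge\tfrac12\|g\|_T^2-\eta^2\|g\|_{2,1}^2-\lambda\|g\|_{2,1}. \tag{10}$$

*Proof.* Inequality (8) is the triangle inequality.

Fix $v$ and a unit vector $e$. The variable $x_t=\langle e,\Phi_v^t\rangle$ is $\mathcal F_{t-1}$-measurable. By Hoeffding's lemma,

$$\exp\Big(\zeta\sum_t\psi(\varepsilon^t)x_t-\frac{\zeta^2\sigma^2}2\sum_tx_t^2\Big)$$

has expectation at most one for every $\zeta$. Hence

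$$\mathbb P\Big(\sum_t\psi(\varepsilon^t)x_t\ge y,\ \sum_tx_t^2\le2T\Big)\le e^{-y^2/(4\sigma^2T)}.$$

Take a union bound over $v$ and over a $1/2$-net of the sphere with at most $5^m$ points. Outside probability $\delta/2$, the Gram bound implies

$$\max_v\Big\|\frac1T\sum_t\psi(\varepsilon^t)\Phi_v^t\Big\|_2\le4\sigma\sqrt{\frac{m\log5+\log(2N/\delta)}T}. \tag{11}$$

Next, apply Lemma 1 in $(\mathcal F_t)$ to all pairs $\Phi_u^t,\Phi_v^t$, with $\chi_t=\mathbf 1\{|\varepsilon^t|\le\sigma/4\}$ and $\epsilon=\eta^2$. The features are predictable, so the Gram bound gives (7). By (3), the exceptional events have total probability at most $\delta/2$. Since $\mathbb E_{t-1}\chi_t\ge1/2$, outside them

$$\frac1T\sum_t\chi_t\langle g,\Phi^t\rangle^2\ge\tfrac12\|g\|_T^2-\eta^2\|g\|_{2,1}^2\quad\text{for all }g. \tag{12}$$

Finally, write

$$\mathcal E(\theta^*+g)-\mathcal E(\theta^*)=-\frac2T\sum_t\psi(\varepsilon^t+a^t)\langle g,\Phi^t\rangle+\frac1T\sum_tD_t.$$

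Since $\psi$ is $1$-Lipschitz, (8) and (11) bound the first term in absolute value by $\lambda\|g\|_{2,1}$. Convexity and smoothness of $\ell_\sigma$ give $0\le D_t\le\langle g,\Phi^t\rangle^2$, which proves (9).

If $\chi_t=1$ and $\|g\|_{\max}\le\sigma/2$, both residuals lie in $[-\sigma,\sigma]$, so $D_t=\langle g,\Phi^t\rangle^2$. Now (12) gives (10). ∎

From here on, we work on this event under the conditions of Theorem 1. Let $g$ be supported on layers $0,\dots,b$. Definition 2 gives $\|g\|_T^2\ge\kappa\|g_{[b]}\|_2^2-\eta^2\|g\|_{2,1}^2$, and therefore

$$\sqrt\kappa\,\|g_{[b]}\|_2\le\|g\|_T+\eta\|g\|_{2,1}. \tag{13}$$

### B.2 PEELING ERROR

Consider a stage that begins with

$$\|\bar\theta-\theta^*\|_{2,1}\le R\qquad\text{and}\qquad R\ge4A^2\lambda. \tag{14}$$

Then $\lambda R\le\tau_1^2$, and $\eta R=\tau_1\le\tau_j\le R$ for $j\le r+1$. The ball in Step A contains $\theta^*$ and lies within distance $2R$ of it. By (9),

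$$0\le\mathcal E(\theta^*)-\mathcal E_0\le2\lambda R+\tau_1^2\le3\tau_1^2. \tag{15}$$

Call a layer *active* if it is layer $0$ or if $\theta^*$ is nonzero on it. After round $j$, the vector $z$ is supported on layers $\ge k$. At that point define

$$E_j=\|z-\theta^*_{\ge k}\|_{2,1},\qquad q_j=\#\{\text{active layers}\ge k\}.$$

Initially $E_0=q_0=0$.

**Lemma 3.** *If round $j$ is executed and $E_{j-1}\le\tau_j$, then $q_j\ge q_{j-1}+1$.*

*Proof.* Let $z,k$ be the values at the start of the round. Let $b^*$ be the largest active layer below $k$, and put $u=\theta^*_{<k}$. Then $u$ is supported on layers $\le b^*$, and $\|z+u-\theta^*\|_{2,1}=E_{j-1}\le\tau_j$. We check the four terms of $F_j(u)$.

- By (8), (9) and (15), $\mathcal E(z+u)-\mathcal E_0\le4\tau_j^2+\lambda R+3\tau_1^2\le8\tau_j^2$.
- By (14), $\|z+u-\bar\theta\|_{2,1}\le\tau_j+R\le2R$.
- The vector $z$ has at most $(j-1)w\le s$ nonzero blocks, none with index $0$. Each came from an accepted query, so $\|z_v\|_{\max}\le\sigma/(16s)$. Assumption 2 gives $\|u\|_{\max}\le\sigma/16$. Thus $\|z+u\|_{\max}\le\sigma/8$.
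- Assumption 2 bounds the last term by one.

So $F_j(u)\le1$, and every query with $b^*\le b<k$ is accepted. Bisection therefore ends at some $b\le b^*$. ∎

**Lemma 4.** *Every executed round satisfies*

$$E_j\le\Gamma^{1+q_j-q_{j-1}}\max\{E_{j-1},\tau_j\}.$$

*Proof.* If the first query is rejected, nothing changes and the claim holds. Otherwise let $z,k$ be the values at the start of the round, and let $b,u$ be the result of the bisection.

Put $h=z+u-\theta^*$. Acceptance gives $\|h\|_{2,1}\le5R$ and $\|h\|_{\max}\le\sigma/4+\sigma/16$. Together with (15), it also gives $\mathcal E(\theta^*+h)-\mathcal E(\theta^*)\le16\tau_j^2$. By (10),

$$\tfrac12\|h\|_T^2\le16\tau_j^2+25\eta^2R^2+5\lambda R\le46\tau_j^2,$$

so $\|h\|_T\le10\tau_j$.

Let $g^0=h_{<k}=u-\theta^*_{<k}$. Since $\|h_{\ge k}\|_{2,1}=E_{j-1}$, inequality (8) gives

$$\|g^0\|_T+\eta\|g^0\|_{2,1}\le x_0:=15\tau_j+2E_{j-1}.$$

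Let $b_1>\dots>b_n$ be the active layers strictly between $b$ and $k$, so that $n\le q_j-q_{j-1}$. Obtain $g^i$ from $g^0$ by setting layers $b_1,\dots,b_i$ to zero. Put $\gamma=\sqrt{w/\kappa}\ge1$ and $x_i=(3\gamma)^ix_0$. We claim that

$$\|g^i\|_T+\eta\|g^i\|_{2,1}\le x_i\qquad(0\le i\le n). \tag{16}$$

Suppose this holds for $i-1$. The vector $g^{i-1}$ is supported on layers $\le b_i$. On layer $b_i$ it equals $-\theta^*_{[b_i]}$, which has at most $w$ nonzero blocks. By (13),

$$\|\theta^*_{[b_i]}\|_{2,1}\le\gamma x_{i-1}.$$

By (8), removing this layer raises the left side of (16) by at most $2\gamma x_{i-1}$. This proves (16). It also shows that the skipped layers contribute a total error of at most $\sum_{i=1}^n\gamma x_{i-1}\le x_n/2$.

The vector $g^n$ is supported on layers $\le b$. Hence (13) gives $\|u_{[b]}-\theta^*_{[b]}\|_2\le x_n/\sqrt\kappa$.

Let $u'$ be the part of $u_{[b]}$ that the algorithm keeps. It is a best approximation of $u_{[b]}$ with at most $w$ nonzero blocks, so

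$$\|u'-\theta^*_{[b]}\|_2\le2\|u_{[b]}-\theta^*_{[b]}\|_2.$$

The difference $u'-\theta^*_{[b]}$ has at most $2w$ nonzero blocks, so $\|u'-\theta^*_{[b]}\|_{2,1}\le3\gamma x_n$. Altogether,

$$E_j\le E_{j-1}+\tfrac72\gamma(3\gamma)^n(15\tau_j+2E_{j-1})\le64\gamma(3\gamma)^n\max\{E_{j-1},\tau_j\}.$$

Since $\Gamma=64\gamma$, the lemma follows. ∎

**Lemma 5.** *Under (14), Step B ends with $\|z-\theta^*\|_{2,1}\le R/2$.*

*Proof.* We show by induction that after every executed round,

$$q_j\ge j\qquad\text{and}\qquad E_j\le\Gamma^{j+q_j}\tau_1. \tag{17}$$

This holds for $j=0$. Assume it for $j-1$.

If $q_{j-1}\ge j$, then $q_j\ge j$. Otherwise $q_{j-1}=j-1$, and (17) gives $E_{j-1}\le\Gamma^{2j-2}\tau_1=\tau_j$. Lemma 3 then yields $q_j\ge j$.

Since $q_{j-1}\ge j-1$, both $\tau_j$ and $E_{j-1}$ are at most $\Gamma^{j-1+q_{j-1}}\tau_1$. Lemma 4 now gives the second part of (17).

There are at most $r+1$ active layers, and layer $0$ is one of them. So $k=0$ after at most $r+1$ rounds. At that point

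$$\|z-\theta^*\|_{2,1}=E_j\le\Gamma^{2r+2}\eta R=R/2.\qquad∎$$

**Proof of Theorem 1.** Apply (13) to each single block $\theta_v^*$. Since $\eta\le\sqrt\kappa/2$, we get $\|\theta_v^*\|_2\le2\|\theta_v^*\|_{\max}/\sqrt\kappa$. By Assumption 2, $\|\theta^*\|_{2,1}\le\sigma/\sqrt\kappa$, so the initial radius is valid.

Let $R_i=2^{-i}\sigma/\sqrt\kappa$, and let $i_0$ be the first index with $R_{i_0}<4A^2\lambda$. Since $\lambda\ge\sigma/\sqrt T$, we have $i_0\le\lceil\log_2T\rceil$.

In each of the first $i_0$ stages, Lemma 5 shows that Step C accepts $z$ and that the halved radius remains valid. The error after these stages is at most $R_{i_0}$. All later stages together move $\bar\theta$ by at most $\sum_{i\ge i_0}2R_i=4R_{i_0}$. Therefore

$$\|\hat\theta-\theta^*\|_{2,1}\le5R_{i_0}\le20A^2\lambda.\qquad∎$$

## C PROOFS OF THEOREM 2 AND COROLLARY 1

**Proof of Theorem 2.** (a) For each layer $b\ge1$, the family $(\mathcal G_{b,t})_t$ is a filtration. In row $t$, features in layers below $b$ are $\mathcal G_{b,t}$-measurable, and features in layer $b$ are $\mathcal G_{b,t+1}$-measurable.

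Apply Lemma 1 with $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal G_{b,t}]$, $\chi_t=1$ and $\epsilon=\epsilon_T$, to every pair $u,v$ in layers $\le b$. There are at most $N^3$ triples $(b,u,v)$, so the exceptional events have total probability at most $\delta$. We work outside them.

First take $u=v$ in layer $b$. Assumption 3 gives (7), so $\|\hat\Sigma_{vv}\|\le1+\epsilon_T\le2$. Together with $\hat\Sigma_{00}=I$, this bounds every diagonal block.

Condition (7) now holds for all triples. For an index in layer $b$ it follows from Assumption 3. For an older index $u$, the sum in (7) is $T\hat\Sigma_{uu}$. Hence the matrix with blocks

$$\Sigma_{uv}=\frac1T\sum_t\mathbb E\big[\Phi_u^t\Phi_v^{t\top}\mid\mathcal G_{b,t}\big],\qquad u,v\text{ in layers}\le b,$$

is blockwise within $\epsilon_T$ of $\hat\Sigma$.

A second-moment matrix dominates the corresponding covariance matrix. The conditional covariance vanishes outside layer $b$, and its time average is at least $\kappa I$ on that layer. So $\Sigma$ is feasible in Definition 2. Layer $0$ has defect zero, and (a) follows.

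(b) Start with the set $V$ of all indices. For each nonzero $v\in V$, compute $d_\kappa(\{v\},V)$ from above to accuracy $\epsilon$. Make an index with the smallest computed value the last remaining layer, remove it, and repeat.

Let $\Delta^*$ be the defect of an optimal order. At any step, let $v$ be the last element of $V$ in that order. Then $V$ is contained in the initial segment ending at $v$. Passing to a principal submatrix gives $d_\kappa(\{v\},V)\le\Delta^*$. The chosen index therefore has defect at most $\Delta^*+\epsilon$.

For the final claim, (3) with $C$ large gives $\epsilon_T\le\eta^2/2$. If the order is unknown, use (b) with $\epsilon=\eta^2/2$. Assumption 2 with $w=1$ holds for every order of single variables, so Theorem 1 applies. ∎

**Proof of Corollary 1.** Constants here depend on $\beta$. Put $x=T/\Lambda$ and

$$n=1+\big\lceil\min\{T^{1/(2\beta+1)},\ x^{1/(2\beta)}\}\big\rceil.$$

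Consider the piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on $n$ equal intervals that have integral zero. Let $\phi$ be an orthonormal basis of this space. Take $\Phi_v^t=\sqrt\alpha\,\phi(X_v^t)$ and $\Phi_0^t=1$. Then $m,K\le Cn$.

Any $g$ in this space has conditional variance at least $\alpha\min_y\int(g-y)^2=\alpha\int g^2$. Its conditional second moment is at most $\alpha^{-1}\int g^2$. So Assumption 3 holds by variable with $\kappa=\alpha^2$.

Let $\theta_0^*=f_0^*$, and let $\theta_v^*$ represent the $L_2$ projection of $f_v^*$ onto this space. The projection has uniform error at most $CBn^{-\beta}$. Since $\sigma\ge CsB$, Assumption 2 holds with $w=1$ and $r=s$, and $\|a\|_T\le\sigma n^{-\beta}$. Also $A\le(2/\alpha)^{24s}$.

Since $n\le3x^{1/(2\beta)}$,

$$\frac{K\log(2Nm/\delta)}T\le Cx^{\frac1{2\beta}-1}(1+\log x).$$

As $\beta>1/2$, condition (3) holds at level $\delta/2$ once $x\ge(2/\alpha)^{Cs}$. Moreover,

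$$\frac nT+n^{-2\beta}\le C\Big(T^{-\frac{2\beta}{2\beta+1}}+\frac\Lambda T\Big).$$

Theorem 2 and the bound on the projection errors give (5).

Each coordinate of $X^{T+1}$ has density at most $1/\alpha$, so the triangle inequality gives item 1. Item 2 holds because every component has error at most $\mathcal R_T$. ∎

## D PROOF OF THEOREM 3

Let $\mathbf 1\in\mathbb R^w$ be the vector of ones and $e=\mathbf 1/\sqrt w$. Let the scalars $Z_i^t$ and the entries of $\zeta_i^t\in\mathbb R^w$ be independent uniform signs for $i\ge1$, and put $Z_0^t=0$. A *chain of length $d$* consists of the $dw$ series

$$W_i^t=\sqrt\kappa\,\big(Z_i^te+(I-ee^\top)\zeta_i^t\big)+\sqrt{1-\kappa}\,Z_{i-1}^{t-1}\mathbf 1,\qquad i=1,\dots,d.$$

We use independent chains, fill any remaining inputs with independent signs, and take independent standard Gaussian errors. Let $\mathcal F_t$ contain all signs and errors up to time $t$.

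Each chain has conditional covariance $\kappa I$. Each of its entries has conditional second moment at most one and absolute value at most $3\sqrt\kappa+\sqrt{1-\kappa}\le\sqrt{10}$. Thus Assumption 3 holds by lag. When $w=1$ the inputs are conditionally independent, so it also holds by variable.

Put $\mu=\sqrt{w(1-\kappa)/\kappa}$, so that $\mu^2\ge w/(2\kappa)\ge1$. We have $\langle e,W_i^t\rangle=\sqrt\kappa\,(Z_i^t+\mu Z_{i-1}^{t-1})$. The following sum therefore telescopes:

$$\sum_{i=1}^d(-1/\mu)^{i-1}\big\langle e,W_i^{t-d+i-1}\big\rangle=\sqrt\kappa\,(-1/\mu)^{d-1}Z_d^{t-1}. \tag{18}$$

Let $\vartheta$ be the coefficient vector on the left. It occupies $d$ lags, with $w$ entries at each, and $\|\vartheta\|_{2,1}\ge1$. For $0<h\le1$, every component of $h\vartheta$ is bounded by $\sqrt{10}\le\sigma/(32s)$.

By (18), two models whose coefficients differ by $h\vartheta$ have Kullback–Leibler divergence

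$$\tfrac12Th^2\kappa\,\mu^{-2(d-1)}\le\tfrac14Th^2\,(w/2\kappa)^{-(d-1)}. \tag{19}$$

Take $h=\min\{1,\sqrt{D/(8T)}\}$.

*Case 1: the first term attains the maximum in $D$.* Use $n=\lfloor p/s\rfloor\ge2$ chains of length $r$. The hypotheses are zero and the $n$ copies of $h\vartheta$. They are pairwise at distance at least $h$. By (19), each has divergence at most $(\log n)/32$ from zero.

Under these conditions, Theorem 2.5 of Tsybakov (2009) bounds the largest probability of an error of at least $h/2$ from below by

$$\frac{\sqrt n}{1+\sqrt n}\Big(1-\frac1{16}-\frac1{4\sqrt{\log n}}\Big)\ge\frac13.$$

*Case 2: the second term attains the maximum.* Use one chain of length $2r$. Write $h\vartheta=\theta'-\theta''$, where $\theta'$ and $\theta''$ occupy $r$ lags each. Both satisfy Assumption 2, and they are at distance at least $h$.

By (19) their divergence is at most $1/32$, so Pinsker's inequality bounds their total variation distance by $1/8$. Under one of them, the error is at least $h/2$ with probability at least $7/16$. ∎

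## E PROOF OF THEOREM 4

**Construction.** Let $n=C_1T$ for a large integer constant $C_1$. Put $d=\lceil\log_2T\rceil$ and $L=d+1$. All innovations $\xi_i^t$ are independent and uniform on $[-1,1]$.

The series are arranged in generations $0,\dots,d$, each made of pairs of *twin batches* of $n$ series. A *couple* consists of one series from each of two twin batches.

Generation $0$ is a single pair of twin batches, with $U_i^t=\xi_i^t$. Every couple $(j,j')$ in a generation below $d$ has its own pair of twin batches in the next generation, whose members follow

$$U_i^t=U_j^{t-1}-U_{j'}^{t-1}+\xi_i^t.$$

Twin batches share their conditional mean, so $U_j^t-U_{j'}^t=\xi_j^t-\xi_{j'}^t$ for every couple. Hence $|U_i^t|\le3$, and the features $U/3$ satisfy Assumption 3 with $\kappa=1/27$ and $K=1$. There are $p\le4n^{2d+1}$ series.

For a series $i$ in generation $g$, let $x_i\in\mathbb R^T$ be its feature column at lag $L-g$, and let $\omega_i$ be the weight of that column. For a child $i$ of the couple $(j,j')$,

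$$x_i=x_j-x_{j'}+\xi_i/3,$$

where the vectors $\xi_i$ are independent and uniform on $[-1,1]^T$.

**The good event.** By Wendel (1962), the convex hull of $n$ i.i.d. points with a symmetric density in $\mathbb R^T$ misses the origin with probability $\mathbb P(\mathrm{Bin}(n-1,1/2)\le T-1)$. This is at most $e^{-cT}$ for $C_1\ge4$, and there are only $e^{O(\log^2T)}$ batches. So with probability at least $1-e^{-cT}$, after decreasing $c$:

(i) for every couple $(j,j')$ and each of its child batches, $x_j-x_{j'}$ is a convex combination of the columns of that batch.

The columns of generation $0$ form a $T\times2n$ matrix with i.i.d. bounded centered entries. For $C_1$ large, its smallest singular value is at least $c\sqrt n$ with probability at least $1-e^{-cT}$ (Vershynin, 2018, Theorem 4.6.1). Every column has Euclidean norm at most $\sqrt T$. Taking the least-norm representation and applying Cauchy–Schwarz gives:

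(ii) every column is a linear combination of generation-$0$ columns, with coefficients of $\ell_1$ norm at most $C_2\sqrt T$.

**The weights.** Assume (i) and (ii), and fix any positive weights. Let $\bar\omega$ be the largest weight in generation $0$. Start from a generation-$0$ couple $(j,j')$ that contains a column of weight $\bar\omega$.

Suppose one of its child batches has all weights below $\omega_j+\omega_{j'}$. Consider any $\theta$ with $\theta_j>0>\theta_{j'}$. Move these two entries toward zero by a small common amount, and compensate with the convex combination in (i). The fitted values do not change, and the penalty strictly decreases. So no minimizer of (6) has these signs, and the theorem holds with $\theta_j^*=1$ and $\theta_{j'}^*=-1$.

Otherwise each child batch contains a column of weight at least $\omega_j+\omega_{j'}$. These two columns form a couple with at least twice the total weight. Repeat the argument from that couple.

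If the argument never stops early, generation $d$ contains a couple of total weight at least $2^d\bar\omega\ge T\bar\omega$. For large $T$, one of its columns $i$ has $\omega_i>C_2\sqrt T\,\bar\omega$. By (ii), a nonzero $\theta_i$ can be replaced by generation-$0$ coefficients with the same fitted values and a strictly smaller penalty. Every minimizer therefore has $\hat\theta_i=0$, and the theorem holds with $\theta_i^*=1$. ∎
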